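# Nearly Tight Bounds for Estimating Every Coefficient of a Compressible Signal at Polynomial Sparsity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode and Muthukrishnan showed that one fixed set of $O(k^{\frac{3-p}{1-p}}\log^2 n)$ linear measurements determines the coefficients of every $p$-compressible signal in $\mathbb R^n$ to within $O(k^{-1/p})$. We show how far this can be improved. For fixed $0<p<1$ and $\alpha>0$, and for $n^\alpha\le k\le n^{1-p/2-\alpha}$, the optimal number of measurements is
$$k^{\frac{2}{2-p}}(\log n)^{\frac{2-2p}{2-p}},$$
up to a power of $\log\log n$. In terms of widths, we find the power of the logarithm in the $m$th Gelfand width of the $\ell_p$ ball in $\ell_\infty^n$, for $p<1$ and $2m\le n\le m^{O(1)}$.

The main contribution is the lower bound, which holds for every real matrix and every decoder. It comes from a central limit theorem for sums of columns that needs fewer summands than dimensions, combined with the three-Gaussians theorem of Hua, Song and Tudose.

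## 1 Introduction

Let $\Psi$ be an orthonormal basis of $\mathbb R^n$. A signal $\mathbf A$ has coefficients $\theta=\Psi\mathbf A$, and its best $k$-term representation $\mathbf R^k_{\rm opt}$ keeps the $k$ largest of them. For $0<p<1$, the signal is *$p$-compressible* if its $j$th largest coefficient has magnitude at most $j^{-1/p}$ for every $j$. We write $\mathcal C_p$ for the set of such $\theta$. It contains the unit ball $B_p^n$ of $\ell_p^n$. In Compressed Sensing one fixes an $m\times n$ matrix $T$, measures the signal with the dictionary $T\Psi$, and works only with the result $T\theta$.

Donoho [4] and Candès and Tao [1] showed that $O(k\log n)$ measurements give squared Euclidean error $O(k^{1-2/p})$ on all of $\mathcal C_p$. The algorithm of Cormode and Muthukrishnan [3, Theorem 2] takes $O(k^{\frac{3-p}{1-p}}\log^2n)$ measurements, but its analysis delivers more. It locates the large coefficients and estimates *each one* to within $O(k^{-1/p})$, the size of the $k$th coefficient. The Euclidean guarantee allows a single coefficient to be wrong by $\sqrt k$ times as much. We ask how many measurements the stronger guarantee needs.

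The error in [3] is expressed through $\|\mathbf R^k_{\rm opt}-\mathbf A\|_2^2$, which the proof evaluates as $k^{1-2/p}$ up to constants. We read it the same way. A bound relative to each signal's own tail would need $\Omega(n)$ measurements [2], because every vector has a nonzero multiple in $\mathcal C_p$.

In Approximation Theory this is a question about the Gelfand width
$$d^m(B_p^n,\ell_q)=\inf_T\ \sup\{\|x\|_q:\ x\in B_p^n,\ Tx=0\}$$
at $q=\infty$. Foucart, Pajor, Rauhut and Ullrich [7] determined this width for $p<q\le2$ and left $q>2$ open. Put $\Lambda=\log(en/m)$. For $q=\infty$ they give the upper bound $O((\Lambda/m)^{1/p-1/2})$, which they expected to be close to the truth.

Two kinds of lower bound are known when $2m\le n\le m^{O(1)}$. Comparing volumes gives $\Omega((\Lambda/m)^{1/p})$ [7], which has the wrong power of $m$. A trace argument gives $\Omega(m^{1/2-1/p})$ (see [8, 17]), but it uses only $2m$ columns and so cannot detect $n$. In this paper we show that the correct power of $\Lambda$ in this range is $1/p-1$. It lies strictly between the power $0$ of the trace bound and the power $1/p-1/2$ of the upper bound.

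## 2 The Coefficient Estimation Problem

A scheme consists of a real $m\times n$ matrix $T$ and a decoder that maps $T\theta$ to an estimate $\hat\theta$. It is *non-adaptive* in the sense of [3]: the same matrix must serve all signals. We place no limit on the precision of $T$ or on the running time of the decoder. Let $E_p(m,n)$ be the infimum, over all schemes, of $\sup_{\theta\in\mathcal C_p}\|\hat\theta-\theta\|_\infty$. A decoder cannot tell a kernel vector from its negative, so
$$E_p(m,n)\ge d^m(B_p^n,\ell_\infty).$$

Our results are as follows.

- For fixed $p$ and $2m\le n\le m^{O(1)}$, both quantities equal $m^{1/2-1/p}\Lambda^{1/p-1}$ up to a power of $\log(2\Lambda)$ (Theorem 2). Table 1 gives the resulting numbers of measurements. At $p=1/2$, for example, the $k^5\log^2n$ of [3] becomes $k^{4/3}\log^{2/3}n$, and at most a power of $\log\log n$ remains to be saved.
- In the range of Table 1, the lower bound holds even if the decoder only has to list $n/2$ indices that include the large coefficients (Corollary 2).
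- Nelson, Nguyễn and Woodruff [13] estimate every coefficient of an arbitrary signal to within $k^{-1/2}$ times the $\ell_1$ norm of its $k$-tail, using $O(k\log n)$ measurements. For $n^\alpha\le k\le n^{1-\alpha}$ their lower bound is $\Omega(k)$. We raise it to $\Omega(k\log n/(\log\log n)^5)$ (Corollary 3).

| Ref. | Bound | Number of measurements |
|---|---|---|
| [3] | upper | $O(k^{\frac{3-p}{1-p}}\log^2n)$ |
| [4, 7] | upper | $O(k^{\frac2{2-p}}\log n)$ |
| Here | upper | $O\big(k^{\frac2{2-p}}(\log n)^{\frac{2-2p}{2-p}}\big)$ |
| Here | lower | $\Omega\big(k^{\frac2{2-p}}(\log n/(\log\log n)^4)^{\frac{2-2p}{2-p}}\big)$ |
| Trace argument [8, 17] | lower | $\Omega(k^{\frac2{2-p}})$ |
| [7] | lower | $\Omega(k\log n)$ |

Table 1: Measurements needed for accuracy $O(k^{-1/p})$ in every coefficient, for fixed $p,\alpha$ and $n^\alpha\le k\le n^{1-p/2-\alpha}$.

The upper bound is a short consequence of known constructions: it is the two-stage estimator of [13] with a Reed–Solomon matrix [10]. Gaussian matrices do not attain it, because their $\ell_p$ quotient property [16] forces error of order $(\Lambda/m)^{1/p-1/2}$.

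For the lower bound we must cancel one column of an arbitrary matrix *exactly*, using coefficients of total size $O(\sqrt m)$ that are concentrated on about $m/\Lambda$ other columns. Maurey's sampling method [14] gives such a combination, but it leaves a residual longer than the column itself. We choose a distribution on the columns under which this residual is nearly dominated by a Gaussian, and a Gaussian is in turn nearly a short sum of columns. The theorem of Hua, Song and Tudose [9] lets us repeat the cancellation, halving the residual each time.

Our comparison with a Gaussian uses Eldan's stochastic localization [5], in the spirit of the martingale embeddings of [6]. The use of covariance determinants of reweighted measures is akin to [11]. The new steps are the choice of distribution and the proof that $o(m)$ summands then suffice in dimension $m$.

## 3 Our Construction of a Hard Signal

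Fix $\beta\ge1$ and an $m\times n$ matrix $T$ with columns $a_1,\dots,a_n$. Let $L=\log\min\{n/m,m\}$. Throughout this section $L$ is sufficiently large in terms of $\beta$, and constants $C$ depend only on $\beta$. By deleting columns we may assume $n\le m^2$, so that $L=\log(n/m)\le\log m$. By replacing dependent rows, which only shrinks the kernel, we may assume that $T$ has rank $m$.

Set
$$\eta=L^{-2\beta-2},\qquad D=\frac{L}{2+2\log(1+1/\eta)},\qquad s=\frac mD,$$
and let $h$ be the least even integer with $2^{-h}\le\eta$. Thus $D=\Theta(L/\log L)$ and $h=\Theta(\log L)$. As $L\to\infty$, each of $e^{CD}$, $(4D)^h$, $m^{1/h}$ and $1/\eta$ is $m^{o(1)}$.

We write $|z|$ for the Euclidean norm of a vector. For a matrix, $\|Q\|$, $\|Q\|_F$ and $\|Q\|_h$ are the operator, Frobenius and Schatten $h$-norms.

### 3.1 Choosing a Distribution on the Columns

The uniform distribution will not do. If $T$ hashes into $m$ buckets, a sum of $o(m)$ random columns misses most buckets and is far from Gaussian. In that example one should sample from fewer buckets. The next lemma makes the corresponding choice for any matrix.

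**Lemma 1 (Regular distribution).** *After multiplying $T$ on the left by an invertible matrix, there is a distribution $\nu$ on $[n]$ with the following properties. Let $a$ be a column drawn from $\nu$, and put $\Sigma_0=\mathsf E\,aa^\top$ and $R=\frac\eta n\sum_ja_ja_j^\top$. Then $\Sigma_0+R=I$ and $\max_j\nu_j\le e^{-L/2}/m$. Moreover, every symmetric $Q$ with $\|Q\|\le1/2$ satisfies*
$$\mathsf E\exp\big((a^\top Qa-\operatorname{tr}Q\Sigma_0)/s\big)\le\exp(\|Q\|_F^2/s).\tag{1}$$

*Proof.* For a distribution $\mu$ on $[n]$, let $\Gamma(\mu)=\sum_j\mu_ja_ja_j^\top+R$. Choose $\nu$ to minimize
$$\log\det\Gamma(\mu)+s\,\mathrm{KL}(\mu\,\|\,\mathrm{unif}).$$
A minimizer exists by compactness. It has full support, since $x\log x$ has derivative $-\infty$ at $0$. Left multiplication of $T$ changes the objective by a constant, so we may arrange $\Gamma(\nu)=I$.

Since $\Gamma(\mathrm{unif})=(1+1/\eta)R$ and $\Gamma(\nu)\succeq R$, we have $s\,\mathrm{KL}(\nu\|\mathrm{unif})\le m\log(1+1/\eta)$. By stationarity, $|a_j|^2+s\log(n\nu_j)$ does not depend on $j$. Averaging under $\nu$ shows that its value is at most $m+m\log(1+1/\eta)=sL/2$. Hence $\nu_j\le e^{L/2}/n=e^{-L/2}/m$.

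Now take any $\mu$ and put $\Delta=\Gamma(\mu)-I$. Stationarity gives
$$s\,\mathrm{KL}(\mu\|\mathrm{unif})-s\,\mathrm{KL}(\nu\|\mathrm{unif})=s\,\mathrm{KL}(\mu\|\nu)-\operatorname{tr}\Delta .$$
So minimality says that $\operatorname{tr}\Delta-\log\det(I+\Delta)\le s\,\mathrm{KL}(\mu\|\nu)$. Apply $\log\det M\le\operatorname{tr}M-m$ to $M=(I-Q)^{1/2}(I+\Delta)(I-Q)^{1/2}$. This yields
$$\operatorname{tr}Q\Delta\le s\,\mathrm{KL}(\mu\|\nu)-\operatorname{tr}Q-\log\det(I-Q)\le s\,\mathrm{KL}(\mu\|\nu)+\|Q\|_F^2 .$$
For $\mu_j\propto\nu_j\exp(a_j^\top Qa_j/s)$, the logarithm of the left side of (1) equals $\operatorname{tr}(Q\Delta)/s-\mathrm{KL}(\mu\|\nu)$. This proves (1). □

We use (1) in two ways. Expanding it to second order at $Q=0$ shows that, for all symmetric $Q$,
$$\mathsf{Var}(a^\top Qa)\le2s\|Q\|_F^2.\tag{2}$$
Taking $Q=P/2$ for an orthogonal projection $P$ gives
$$\Pr[|Pa|^2\ge u]\le\exp\Big(\frac{\operatorname{rank}P}{s}-\frac u{2s}\Big).\tag{3}$$

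Let $\xi=\pm a\,\mathbf 1\{|a|^2\le4m\}$, with an independent uniform sign, and let $\Sigma=\mathsf E\,\xi\xi^\top$. Then $I-\Sigma=R+R'$, where $R'=\mathsf E[aa^\top\mathbf 1\{|a|^2>4m\}]$. By (3) with $P=I$,
$$\operatorname{tr}R'\le(4m+2s)e^{-D}\le\eta m.$$

Small remainders will be cancelled by dense vectors. We measure their cost by the norm
$$\|z\|_T=\min\big\{\max(\|x\|_1,\sqrt m\,\|x\|_\infty):\ Tx=z\big\}.$$

**Lemma 2 (Small remainders).** *Every $z$ has $\|z\|_T\le2|z|$. If $\zeta\sim\mathcal N(0,I-\Sigma)$, then $\mathsf E\|\zeta\|_T\le3\sqrt{\eta m}$. There is an index $i$ with $|a_i|^2\le4m$ and $\|(I-\Sigma)a_i\|_T\le6\sqrt{\eta m}$.*

*Proof.* The vector $x_j=\frac\eta n\langle a_j,z\rangle$ has $Tx=Rz$ and $|x|^2=\frac\eta n|R^{1/2}z|^2$. Since $R$ is invertible, it follows that $\|R^{1/2}z\|_T\le\sqrt\eta\,|z|$ for all $z$. The vector $x_j=\nu_j\langle a_j,z\rangle$ has $Tx=\Sigma_0z$ and $\sum_jx_j^2/\nu_j\le|z|^2$. Since $\nu_j\le 1/m$, this gives $\|\Sigma_0z\|_T\le|z|$. The first claim follows from $z=\Sigma_0z+Rz$.

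For the second, split $\zeta$ into independent Gaussians with covariances $R$ and $R'$.

For the third, note that $\mathsf E|a|^2\le m$ and $\mathsf E|R'a|^2\le\operatorname{tr}R'\le\eta m$. By Markov's inequality some $i$ has $|a_i|^2\le4m$ and $|R'a_i|^2\le4\eta m$. Then $\|Ra_i\|_T\le2\sqrt{\eta m}$ and $\|R'a_i\|_T\le4\sqrt{\eta m}$. □

In the next two proofs, a symmetric kernel $K(z,z')$ on the support of $\xi$ acts as the operator $f\mapsto\mathsf E[K(\cdot,\xi)f(\xi)]$. The trace of a product of such operators is the expected product of the kernels around a cycle of independent copies of $\xi$. We also use Schur's bound $\|K\|\le\max_z\mathsf E|K(z,\xi)|$.

**Lemma 3 (Large inner products).** *For independent copies $\xi,\xi'$ and every $u\ge s$,*
$$\Pr[|\langle\xi,\xi'\rangle|\ge u]\le CD^3s^{-1}e^{-u/(36s)}.$$

*Proof.* We may assume $u\le4m$. Call the probability $\kappa$, and define
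$$B(z,z')=\mathbf 1\{|\langle z,z'\rangle|\ge u\},\qquad H(z,z')=\langle z,z'\rangle^2/(4m)^2.$$
The operator $H$ is positive semidefinite with trace at most $1$, and its entries lie in $[0,1]$. Since $\Sigma\preceq I$, every row of $H$ has mean at most $1/(4m)$, and every row of $B$ has mean at most $4m/u^2$.

Let $\lambda_l$ be the eigenvalues of $H$, and let $b_l$ be the diagonal entries of $B$ in the corresponding eigenbasis. By Hölder's inequality,
$$\kappa\Big(\frac u{4m}\Big)^2\le\operatorname{tr}BH=\sum_l\lambda_lb_l\le\Big(\sum_l\lambda_l^2b_l^2\Big)^{1/4}\Big(\sum_l\lambda_l\Big)^{1/2}\Big(\sum_lb_l^2\Big)^{1/4}.$$
Here $\sum b_l^2\le\|B\|_F^2=\kappa$ and $\sum\lambda_l^2b_l^2\le\operatorname{tr}BHBH$. Therefore
$$\kappa^3(4D)^{-8}\le\operatorname{tr}BHBH=\mathsf E\,[B(v,v')H(v,z)H(v',z')B(z,z')],\tag{4}$$
where $v,v',z,z'$ are independent copies of $\xi$.

To bound (4), we show that most large inner products $\langle z,z'\rangle$ arise inside small subspaces attached to $v$ and $v'$. Let $r=\lceil e^{u/(12s)}\rceil$, so that $r\le2e^{D/3}\le s$. The matrix $M_v=\mathsf E_z[H(v,z)zz^\top]$ has trace at most $1$. Let $P_v$ project onto its top $r$ eigenvectors, so that $\|P_v^\perp M_vP_v^\perp\|\le1/r$. If $B(z,z')=1$, then one of the terms in
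$$\langle z,z'\rangle=\langle P_vz,P_{v'}z'\rangle+\langle P_v^\perp z,z'\rangle+\langle P_vz,P_{v'}^\perp z'\rangle$$
has magnitude at least $u/3$.

For the second term,
$$\mathsf E_{z,z'}[H(v,z)H(v',z')\langle P_v^\perp z,z'\rangle^2]=\operatorname{tr}(P_v^\perp M_vP_v^\perp M_{v'})\le1/r.$$
The third term obeys the same bound. By Markov's inequality, these two cases contribute at most $18\kappa/(ru^2)\le72D/(rs^3)$ to (4).

In the remaining case, $|P_vz|^2\ge u/3$ or $|P_{v'}z'|^2\ge u/3$. Let $\pi(z)=\Pr_v[|P_vz|^2\ge u/3]$. By symmetry and the bounds on row means, this case contributes at most
$$2\cdot\frac1{4m}\cdot\frac{4m}{u^2}\cdot\mathsf E_z\min\Big\{\frac1{4m},\pi(z)\Big\}.$$
Draw $w=\lfloor s/r\rfloor$ independent copies of $v$, and let $P$ project onto the sum of the ranges of their $P_v$. For fixed $z$,
$$\Pr[|Pz|^2\ge u/3]\ge1-(1-\pi(z))^w\ge\tfrac12\min\{1,w\pi(z)\}.$$
Since $P$ has rank at most $s$, (3) gives $\mathsf E_z\min\{1,w\pi(z)\}\le2e^{1-u/(6s)}$. As $s/(2r)\le w\le4m$, the contribution is at most $22re^{-u/(6s)}/s^3$.

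Altogether $\kappa^3(4D)^{-8}\le CDs^{-3}e^{-u/(12s)}$, which proves the lemma. □

For a random vector $b$, let $M_j(b)=\mathsf E[b^{\otimes j}(b^{\otimes j})^\top]$. Put $s_1=C_1hs\log L$, for a sufficiently large constant $C_1$.

**Definition 1.** *A symmetric, finitely supported random vector $b\in\mathbb R^m$ is* tame *if $|b|^2\le4m$, its covariance $\Sigma_b$ satisfies $\Sigma_b\preceq I$, and*
$$\|M_j(b)\|_h\le m^{1/h}(js_1)^{j-1}\qquad\text{for all }j\ge1.$$

**Lemma 4 (Moment bounds).** *The vector $\xi$ is tame.*

*Proof.* The matrix $M_j(\xi)$ has the same nonzero eigenvalues as the kernel $K_j(z,z')=\langle z,z'\rangle^j$. The case $j=1$ follows from $\Sigma\preceq I$.

The kernel $K_2$ has trace at most $16m^2$ and norm at most $4m$. By (2), $\mathsf E(\xi^\top Q\xi)^2\le2s\|Q\|_F^2$ on the hyperplane $\operatorname{tr}Q\Sigma_0=0$. So every eigenvalue of $K_2$ after the first is at most $2s$. Using $(4D)^h\le m$ and $D\le2^h$, we get
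$$\|K_2\|_h^h\le(4m)^h+16m^2(2s)^{h-1}\le m(8s)^h.$$

For $j\ge3$, let $u=36(j+1)hs\log(4D)$, and let $B$ be as in Lemma 3. Entrywise,
$$|K_j|\le u^{j-2}K_2+(4m)^jB.$$
Since $h$ is even, $\|K\|_h^h=\operatorname{tr}K^h$ is an expected product of entries. The entrywise inequality therefore gives the same inequality between Schatten $h$-norms. By Lemma 3 and $\|B\|\le4m/u^2\le4D/s$,
$$\|B\|_h^h\le\|B\|^{h-2}\|B\|_F^2\le Cm(4D/s)^he^{-u/(36s)}.$$
Our choice of $u$ makes $(4m)^j\|B\|_h\le Cm^{1/h}s^{j-1}$. Hence
$$\|K_j\|_h\le m^{1/h}(8su^{j-2}+Cs^{j-1})\le m^{1/h}(js_1)^{j-1}.\qquad□$$

### 3.2 Comparing Short Sums with a Gaussian

Set
$$\sigma=\frac1{24},\qquad\gamma=\sigma^2,\qquad t_0=\frac{\gamma^2}{16e\,hs_1},\qquad N=\Big\lceil\frac1{\sigma^2t_0}\Big\rceil=\Theta\Big(\frac{m\log^4L}{L}\Big).$$
Let $b$ be tame, and let $W_\tau$ be an independent standard Brownian motion in $\mathbb R^m$. Define
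$$\omega_\tau(b)=\exp\big(\langle W_\tau,b\rangle-\tau|b|^2/2\big),\qquad\Xi_\tau=\mathsf E_b[\omega_\tau(b)\,bb^\top].$$

**Lemma 5 (Tilted second moments).** *For $\tau\le t_0$, we have $\mathsf E\|\Xi_\tau-\Sigma_b\|_h^h\le m(\gamma/2)^h$.*

*Proof.* Write $[X]=(\mathsf E\|X\|_h^h)^{2/h}$. Suppose $dX=\sum_lG_l\,dW^l$. Let $G^{\rm row}$ and $G^{\rm col}$ be the matrices formed by placing the $G_l$ side by side and one above another. We use the following form of the noncommutative martingale inequality (compare [15]):
$$[X_\tau]\le[X_0]+h\int_0^\tau\max\{[G^{\rm row}],[G^{\rm col}]\}\,d\tau'.\tag{5}$$

To verify (5), replace each matrix by its symmetric dilation $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Itô's formula gives
$$\frac d{d\tau}\mathsf E\operatorname{tr}\tilde X^h=\frac h2\sum_l\sum_{r=0}^{h-2}\mathsf E\operatorname{tr}(\tilde G_l\tilde X^r\tilde G_l\tilde X^{h-2-r})\le\frac{h(h-1)}2\,\mathsf E\operatorname{tr}\Big(\tilde X^{h-2}\sum_l\tilde G_l^2\Big).$$
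The inequality is the weighted AM–GM inequality in an eigenbasis of $\tilde X$. Now apply Hölder's inequality, together with
$$\operatorname{tr}\tilde X^h=2\|X\|_h^h,\qquad\operatorname{tr}\Big(\sum_l\tilde G_l^2\Big)^{h/2}=\|G^{\rm row}\|_h^h+\|G^{\rm col}\|_h^h.$$
Integrating gives (5). All moments are finite in our applications, because $b$ is bounded.

For $i,j\ge1$, let $\Xi^{ij}_\tau=\mathsf E_b[\omega_\tau(b)\,b^{\otimes i}(b^{\otimes j})^\top]$. Since $d\omega_\tau=\omega_\tau\langle b,dW\rangle$, this martingale has $G^{\rm row}=\Xi^{i,j+1}$ and $G^{\rm col}=\Xi^{i+1,j}$. Let $\phi_d(\tau)=\max_{i+j=d+2}[\Xi^{ij}_\tau]$. Then (5) gives
$$[\Xi_\tau-\Sigma_b]\le h\int_0^\tau\phi_1,\qquad\phi_d(\tau)\le\phi_d(0)+h\int_0^\tau\phi_{d+1}.$$

The Cauchy–Schwarz inequality for Schatten norms gives $\|\Xi_0^{ij}\|_h^2\le\|M_i(b)\|_h\|M_j(b)\|_h$. Hence $\phi_d(0)\le m^{2/h}(2ds_1)^d$ for $d\ge1$. Iterating,
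$$[\Xi_\tau-\Sigma_b]\le\sum_{d\ge1}\frac{(h\tau)^d}{d!}\phi_d(0)\le m^{2/h}\sum_{d\ge1}(2e\,h\tau s_1)^d\le m^{2/h}\gamma^2/4.$$
The remainder in the iteration tends to zero, because $\phi_d\le(4m)^{d+2}e^{4mh\tau}$ on $[0,\tau]$. □

Now observe $b$ through noise. Let $Y_\tau=W_\tau+\tau b$ and $C_\tau=\mathsf{Cov}(b\mid Y_\tau)$.

**Lemma 6 (Conditional covariance).** *For $\tau\le t_0$ we can write $C_\tau=\Sigma_b+E_\tau+F_\tau$, where $E_\tau$ and $F_\tau$ are functions of $Y_\tau$ with $\|E_\tau\|\le\gamma$ and $\mathsf E\|F_\tau\|_F^2\le\eta m$.*

*Proof.* Regard $\Xi=\Xi_\tau$, $\rho=\mathsf E_b\,\omega_\tau(b)$ and $g=\mathsf E_b[\omega_\tau(b)b]$ as functions of the point $W_\tau$. Write $\mathsf E_0$ for expectation under its Gaussian law. The law of $Y_\tau$ has density $\rho$ with respect to this law. By Bayes' rule, $C_\tau$ is $\Xi/\rho-gg^\top/\rho^2$ evaluated at $Y_\tau$.

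Split $\Xi-\Sigma_b=E_\tau+F^0$ spectrally, putting the eigenvalues of magnitude above $\gamma$ into $F^0$. Then
$$F_\tau=F^0+(1/\rho-1)\Xi-gg^\top/\rho^2.$$
Since $gg^\top/\rho\preceq\Xi$, we obtain
$$\mathsf E\|F_\tau\|_F^2\le3\,\mathsf E_0\Big[\rho\|F^0\|_F^2+\frac{(\rho-1)^2}{\rho}\|\Xi\|_F^2+\frac{\|\Xi\|^2}{\rho}\Big].\tag{6}$$

We have $\|F^0\|_F^2\le\gamma^{2-h}\|\Xi-\Sigma_b\|_h^h$, and $\|X\|_F\le m^{1/2-1/h}\|X\|_h$ for any $m\times m$ matrix $X$. So Lemma 5 gives
$$\mathsf E_0\|F^0\|_F^2\le\gamma^2\eta m,\qquad\mathsf E_0\|F^0\|_F^4\le m^2,\qquad\mathsf E_0\|\Xi\|_F^4\le16m^2,\qquad\mathsf E_0\|\Xi\|^2\le4m^{2/h}.$$

It remains to control $\rho$. Note that $\tau m\le D$. Since $b$ is symmetric, $\rho\ge e^{-2\tau m}\ge m^{-o(1)}$. For an independent copy $b'$ we have $\mathsf E\langle b,b'\rangle^2\le m$, so
$$\mathsf E_0(\rho-1)^2=\mathsf E\cosh(\tau\langle b,b'\rangle)-1\le\tau^2m\,e^{4\tau m}\le m^{-1+o(1)}.$$
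Also $\mathsf E_0\rho^6\le e^{60\tau m}\le m^{o(1)}$. By Cauchy–Schwarz, $\mathsf E_0(\rho-1)^4\le m^{-1/2+o(1)}$.

Write $\rho=1+(\rho-1)$ in the first term of (6), and use Cauchy–Schwarz again. The three terms are at most $\gamma^2\eta m+m^{1/2+o(1)}$, $m^{3/4+o(1)}$ and $m^{o(1)}$ respectively. Three times their sum is at most $\eta m$. □

Let $Z$ denote a standard Gaussian vector in $\mathbb R^m$. Write $V\lhd c$ if $\mathsf Ef(V)\le\mathsf Ef(cZ)$ for every convex function $f$. We use three elementary properties of this relation.

- If $V\lhd c$ and $V'\lhd c'$, then $V\pm V'\lhd c+c'$ under any coupling. This follows from convexity.
- Conditional expectation preserves the relation, by Jensen's inequality.
- If $G_\tau$ is adapted and $\|G_\tau\|\le c$, then $\int_0^tG_\tau\,dW_\tau\lhd c\sqrt t$. To see this, add $\int_0^t(c^2I-G_\tau G_\tau^\top)^{1/2}dW'_\tau$ for an independent Brownian motion $W'$. The added term has conditional mean zero, and the sum is $\mathcal N(0,c^2tI)$.

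We enlarge the probability space whenever a coupling requires it.

**Lemma 7 (Gaussian approximation).** *Let $b$ be tame. Independent copies $b_1,\dots,b_N$ of $b$ can be coupled with a standard Gaussian $Z$ so that*
$$Z=\frac1{\sqrt N}\sum_{l=1}^Nb_l+\zeta+V+\varepsilon,$$
*where $\zeta\sim\mathcal N(0,I-\Sigma_b)$, $V\lhd1/6$ and $\mathsf E|\varepsilon|\le24\sqrt{\eta m}$.*

*Proof.* We absorb one summand at a time into a Gaussian. Let $v\ge\sigma^2N$ and $t=1/v$, so that $t\le t_0$. Then $U=vW_t$ has law $\mathcal N(0,vI)$, and $U+b=vY_t$.

Let $\mu_\tau=\mathsf E[b\mid Y_\tau]$. The standard filtering identities [12, Chapters 7–8] state that $\bar W_\tau=Y_\tau-\int_0^\tau\mu_{\tau'}d\tau'$ is a Brownian motion in the filtration of $Y$, and that $d\mu_\tau=C_\tau\,d\bar W_\tau$. Since $\mu_0=0$,
$$U+b=\int_0^t\big(vI+(1-\tau/t)C_\tau\big)\,d\bar W_\tau.$$

Substitute $C_\tau=\Sigma_b+E_\tau+F_\tau$. The part containing $E_\tau$ is $\lhd\gamma/\sqrt v$. By the Itô isometry, the part containing $F_\tau$ has expected norm at most $\sqrt{\eta m/v}$. The rest is Gaussian with covariance $vI+\Sigma_b+\Sigma_b^2/(3v)$.

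Add an independent $\zeta'\sim\mathcal N(0,I-\Sigma_b)$. The Gaussian part becomes $((v+1)I+\Sigma_b^2/(3v))^{1/2}Z'$ for a standard Gaussian $Z'$. It differs from $U'=\sqrt{v+1}\,Z'$ by a vector that is $\lhd v^{-3/2}$, and $v^{-3/2}\le\gamma/\sqrt v$. Thus
$$U+b+\zeta'=U'+V'+\varepsilon',\qquad V'\lhd\frac{2\gamma}{\sqrt v},\qquad\mathsf E|\varepsilon'|\le\sqrt{\frac{\eta m}v}.$$

Start with $U_0\sim\mathcal N(0,\sigma^2NI)$ and take $N$ such steps. Each step uses fresh copies of $b$ and $\zeta'$, and a fresh Brownian bridge ending at $W_t=U/v$. Summing,
$$U_0+\sum_lb_l+\sum_l\zeta'_l=U_N+\sum_lV'_l+\sum_l\varepsilon'_l,\qquad U_N=\sqrt{(1+\sigma^2)N}\,Z.$$
Divide by $\sqrt N$ and set
$$V=\frac{U_0}{\sqrt N}-\big(\sqrt{1+\sigma^2}-1\big)Z-\frac1{\sqrt N}\sum_lV'_l,\qquad\varepsilon=-\frac1{\sqrt N}\sum_l\varepsilon'_l.$$
Then $V\lhd\sigma+\sigma+2\gamma/\sigma=1/6$ and $\mathsf E|\varepsilon|\le\sqrt{\eta m}/\sigma$. □

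### 3.3 Cancelling a Column

The error $V$ in Lemma 7 need not be Gaussian. The following result lets us apply the lemma to it anyway.

**Three-Gaussians theorem** (Hua, Song and Tudose [9, Theorem 1.1]). *If $V\lhd1$, then $V$ has the law of $Z_1+Z_2+Z_3$ for some coupling of three standard Gaussian vectors.*

**Lemma 8 (Halving the residual).** *If $V\lhd1$, then $V=Tx+\frac12V'+\varepsilon$ with $V'\lhd1$ and $\mathsf E\|\varepsilon\|_T\le C\sqrt{\eta m}$. The random vector $x$ has at most $3N$ nonzero entries. It satisfies $\|x\|_1\le3\sqrt N$, and $\mathsf E|x_j|\le3\sqrt N\nu_j$ for every $j$.*

*Proof.* Write $V=Z_1+Z_2+Z_3$, and apply Lemma 7 with $b=\xi$ to each of the three terms. Each of the $3N$ copies of $\xi$ is a column drawn from $\nu$, multiplied by $0$ or $\pm1$. Collecting these columns, with the factor $N^{-1/2}$, defines $x$. The three errors that are $\lhd1/6$ add up to $\frac12V'$ with $V'\lhd1$. Lemma 2 bounds the remaining terms. □

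From now on, $i$ is the index given by Lemma 2. Put $\lambda=20\sqrt{m/N}$, so that $1\le\lambda\le C\sqrt L$.

**Lemma 9 (First approximation).** *We can write $a_i=Tx+\lambda V+\varepsilon$ with $V\lhd1$ and $\mathsf E\|\varepsilon\|_T\le C\lambda\sqrt{\eta m}$. The random vector $x$ has at most $N$ nonzero entries. It satisfies $\|x\|_1\le4\sqrt m$ and $\mathsf E|x_i|\le4m\nu_i$.*

*Proof.* Define
$$f_j=\frac{\langle a_j,a_i\rangle}{2\sqrt m}\,\mathbf 1\{|a_j|^2\le4m\},\qquad w_j=\max\{1,|f_j|\}.$$
Then $\sum_j\nu_jf_j^2\le1$, so $\sum_j\nu_jw_j^2\le2$. Let $\mathbf e_j$ be the $j$th unit vector. Let $X$ equal $(f_j/w_j^2)\mathbf e_j$ with probability $\nu_jw_j^2/2$, and let $X=0$ with the remaining probability. Then $\|X\|_1\le1$ and $4\sqrt m\,\mathsf E\,TX=\Sigma a_i$.

Take independent copies $X_1,\dots,X_N$, and set $x=\frac{4\sqrt m}N\sum_lX_l$. This vector has the stated support and $\ell_1$ norm, and $\mathsf E|x_i|\le\nu_i|a_i|^2\le4m\nu_i$.

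Let $b=\pm TX$, with an independent uniform sign. For every $d\ge1$ we have $w_j^2(f_j/w_j^2)^{2d}\le1$, and so $M_d(b)\preceq M_d(\xi)$. Thus $b$ is tame. By Lemma 7, the normalized sum of $N$ copies of $b$ is a vector that is $\lhd13/6$, plus a vector of expected norm at most $24\sqrt{\eta m}$.

For further independent copies $X_l'$, let $G=N^{-1/2}\sum_l(TX'_l-TX_l)$. Inserting independent signs does not change the law of $G$. So $G$ is distributed as a difference of two such normalized sums, and $G=5V_1+\varepsilon_1$ with $V_1\lhd1$ and $\mathsf E|\varepsilon_1|\le48\sqrt{\eta m}$. Taking expectations conditional on $X_1,\dots,X_N$ preserves both bounds, and
$$\Sigma a_i-Tx=4\sqrt{m/N}\ \mathsf E[G\mid X_1,\dots,X_N].$$
Finally, add $(I-\Sigma)a_i$ to the remainder and apply Lemma 2. □

These two lemmas produce the kernel vector we need.

**Theorem 1.** *For each $\beta\ge1$ there is a constant $C$ with the following property. Let $T$ be any real $m\times n$ matrix with $L=\log\min\{n/m,m\}\ge C$, and put $S=Cm(\log L)^4/L$. Then there is a vector $x$ with $Tx=0$ and $\|x\|_\infty\ge1/2$ that is a finite sum $x=y+\sum_{l\ge0}x^{(l)}$, where*
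$$|\operatorname{supp}x^{(l)}|\le S,\qquad\|x^{(l)}\|_1\le120\cdot2^{-l}\sqrt m,$$
$$|\operatorname{supp}y|\le m+1,\qquad\|y\|_1\le L^{-\beta}\sqrt m.$$

*Proof.* Apply Lemma 9, and then apply Lemma 8 to the residual $h$ times in succession. This gives
$$a_i=\sum_{l=0}^hTu^{(l)}+\varepsilon.$$
Here $u^{(0)}$ comes from Lemma 9. For $l\ge1$, $u^{(l)}$ is $\lambda2^{1-l}$ times the vector from the $l$th use of Lemma 8. So each $u^{(l)}$ has at most $3N$ nonzero entries, and $\|u^{(l)}\|_1\le120\cdot2^{-l}\sqrt m$.

The vector $\varepsilon$ collects the remainders, which carry geometrically decreasing weights, and the last residual $\lambda2^{-h}V$, where $V\lhd1$. Since $\mathsf E|V|\le\sqrt m$,
$$\mathsf E\|\varepsilon\|_T\le C\lambda\sqrt{\eta m}\le CL^{-\beta-1/2}\sqrt m.$$
The column $a_i$ itself is hardly used:
$$\mathsf E\sum_l|u_i^{(l)}|\le(4m+120\sqrt m)\nu_i\le124e^{-L/2}.$$
By Markov's inequality, some outcome has both $\|\varepsilon\|_T\le L^{-\beta}\sqrt m$ and $\sum_l|u^{(l)}_i|\le1/4$.

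For this outcome, choose $y$ with $Ty=-\varepsilon$, $\|y\|_1\le L^{-\beta}\sqrt m$ and $|y_i|\le L^{-\beta}\le1/4$. Keep $y_i$ and $Ty$ fixed, and minimize the $\ell_1$ norm of the other entries. A basic optimal solution has at most $m$ of them nonzero.

Then $x=\mathbf e_i-\sum_lu^{(l)}+y$ lies in the kernel, and $x_i\ge1/2$. Take $x^{(0)}=\mathbf e_i-u^{(0)}$, and $x^{(l)}=-u^{(l)}$ for $l\ge1$. □

## 4 Bounds for Non-adaptive Estimation

**$p$-Compressible case.** Theorem 1 gives the lower bound on the width, and known constructions nearly match it.

**Theorem 2.** *Fix $0<p<1$ and $K>1$. There are constants $c,C>0$, depending only on $p$ and $K$, such that for $2m\le n\le m^K$ and $\Lambda=\log(en/m)$,*
$$c\,m^{\frac12-\frac1p}\Big(\frac{\Lambda}{\log^4(2\Lambda)}\Big)^{\frac1p-1}\le d^m(B_p^n,\ell_\infty)\le E_p(m,n)\le C\,m^{\frac12-\frac1p}\Lambda^{\frac1p-1}.$$

*Proof.* For the lower bound, fix $T$. Suppose first that $\Lambda$ is large. Then $L=\Theta(\Lambda)$, and we take $x$ from Theorem 1 with $\beta=1/p$. By the $p$-triangle inequality and Hölder's inequality,
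$$\|x\|_p^p\le\sum_{l\ge0}S^{1-p}(120\cdot2^{-l}\sqrt m)^p+(m+1)^{1-p}m^{p/2}/L\le CS^{1-p}m^{p/2}.$$
So the kernel vector $x/\|x\|_p$ has an entry of magnitude at least $c\,m^{-1/2}S^{1-1/p}$, as required.

If $\Lambda$ is bounded, the trace argument suffices. Keep $2m$ columns, and let $\Pi$ project onto their kernel. Since $\operatorname{tr}\Pi\ge m$, some $\Pi_{ii}\ge1/2$. Then $x=\Pi\mathbf e_i$ has $x_i\ge1/2$ and $\|x\|_p\le(2m)^{1/p-1/2}$.

For the upper bound we may assume that $m$ is large. We stack two matrices, as in [13, Theorem 5]. By [7, Theorem 3.2] with $q=1$, there is a matrix $T_1$ with $\lfloor m/2\rfloor$ rows for which $\ell_1$ minimization returns a vector $\theta'$ with
$$\|\theta-\theta'\|_1\le C(\Lambda/m)^{1/p-1}\qquad\text{for all }\theta\in\mathcal C_p.$$

For $T_2$ we use the construction of [10]. Take a prime $q$ with $m/8\le q^2\le m/2$, and $n$ distinct polynomials over $\mathbb F_q$ of degree at most $d=\lceil3K\rceil$. The columns of $T_2$ are the indicator vectors of their graphs, divided by $\sqrt q$. They are unit vectors whose pairwise inner products lie in $[0,d/q]$.

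Output $\hat\theta=\theta'+T_2^\top(T_2\theta-T_2\theta')$. Then $\hat\theta-\theta=(I-T_2^\top T_2)(\theta'-\theta)$, and so
$$\|\hat\theta-\theta\|_\infty\le\frac dq\|\theta'-\theta\|_1\le Cm^{-1/2}(\Lambda/m)^{1/p-1}.\qquad□$$

**Corollary 1.** *Fix $0<p<1$ and $\alpha>0$. Let $n$ be large and $n^\alpha\le k\le n^{1-p/2-\alpha}$. The least number $m$ of measurements that gives $\|\hat\theta-\theta\|_\infty\le k^{-1/p}$ for all $\theta\in\mathcal C_p$ satisfies*
$$c\,k^{\frac2{2-p}}\Big(\frac{\log n}{(\log\log n)^4}\Big)^{\frac{2-2p}{2-p}}\le m\le C\,k^{\frac2{2-p}}(\log n)^{\frac{2-2p}{2-p}},$$
*where $c,C>0$ depend only on $p$ and $\alpha$.*

*Proof.* Both displayed quantities lie between $n^\alpha$ and $n^{1-\alpha/2}$. For $m$ in this range, Theorem 2 applies with $\Lambda=\Theta(\log n)$. Compare its two bounds with $k^{-1/p}$, and use the fact that $E_p(m,n)$ is non-increasing in $m$. □

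The algorithm of [3] first finds a list of candidates and then estimates them. The first step alone is subject to the lower bound, even on signals whose tail is within a constant factor of the largest possible.

**Corollary 2.** *In the setting of Corollary 1, suppose the decoder outputs at most $n/2$ indices, which must include every $i$ with $|\theta_i|\ge k^{-1/p}$. Suppose it has to succeed only for those $\theta\in\mathcal C_p$ with $\|\mathbf R^k_{\rm opt}-\mathbf A\|_2^2\ge16^{-1/p}k^{1-2/p}$. Then the lower bound of Corollary 1 still holds, with a smaller $c$.*

*Proof.* Let $\theta^0_j=(2j)^{-1/p}$ for $j\le2k$, and let $\theta_j^0=0$ otherwise. At least $n/4$ indices lie outside both $[2k]$ and the list returned for $T\theta^0$.

Suppose $m$ is below the bound. Theorem 2, applied to those columns and with rows added if necessary, gives a kernel vector $x$ supported on them with $\|x\|_p\le1$ and $\|x\|_\infty\ge(2/k)^{1/p}$.

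The signal $\theta=\theta^0+2^{-1/p}x$ has at most $u^{-p}$ entries of magnitude at least $u$, for every $u>0$. So it lies in $\mathcal C_p$. Its squared tail is at least $k(4k)^{-2/p}=16^{-1/p}k^{1-2/p}$. Since $T\theta=T\theta^0$, the decoder returns the same list, and that list misses a coefficient of magnitude at least $k^{-1/p}$. □

**General case.** Let $\mathrm{tail}_k(\theta)$ be the $\ell_1$ norm of $\theta$ outside its $k$ largest entries. The guarantee below is achieved with $O(k\log n)$ measurements in [13, Corollary 6].

**Corollary 3.** *Fix $\alpha>0$, and let $n^\alpha\le k\le n^{1-\alpha}$. Any scheme with $\|\hat\theta-\theta\|_\infty\le k^{-1/2}\,\mathrm{tail}_k(\theta)$ for all $\theta\in\mathbb R^n$ takes $\Omega(k\log n/(\log\log n)^5)$ measurements.*

*Proof.* The scheme recovers $k$-sparse vectors exactly. So $m\ge k$, and the decoder maps $0$ to $0$. We may assume $m\le k\log n$, and then $L=\Theta(\log n)$.

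Take $x$ from Theorem 1 with $\beta=1$. Its first $\lfloor k/S\rfloor$ pieces occupy at most $k$ coordinates. Hence
$$\frac12\le k^{-1/2}\,\mathrm{tail}_k(x)\le\sqrt{\log n}\,\Big(240\cdot2^{-\lfloor k/S\rfloor}+\frac1L\Big).$$
It follows that $k=O(S\log\log n)=O(m(\log\log n)^5/\log n)$. □

## 5 Concluding Remarks

For polynomial sparsity, the coefficient-wise guarantee of [3] can be had with exponent $\frac2{2-p}$ on $k$ and exponent $\frac{2-2p}{2-p}$ on $\log n$, and neither exponent can be lowered. Our upper bound concerns only the number of measurements. It decodes by linear programming, so it does not retain the combinatorial decoding of [3].

A power of $\log\log n$ still separates the two bounds. Of the four factors $\log L$ in Theorem 1, one comes from the regularizer $\eta$, two from the threshold in Lemma 4, and one from inequality (5). We do not know whether they can all be removed.

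When $n$ is superpolynomial in $m$, Theorem 1 remains valid with $L=\log m$, but it no longer matches the upper bound. The lower bound of Theorem 2 also holds in $\ell_q$ for every $q>2$, since $\|x\|_q\ge\|x\|_\infty$. We claim that it is nearly tight only for $q=\infty$.
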